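\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{ax}[theorem]{Property}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\OO}{\mathcal{O}}

\title{The $\Gamma^{++}$ Transformation Forces Global Optimality of $k$-Means Algorithm Output}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
K{\l}opotek's $\Gamma^{++}$ transformation contracts a part of a cluster towards the gravity center of that part, and it preserves optimal $k$-means partitions. This note proves a converse. Suppose that a scale-invariant clustering function returns some fixed point of Lloyd's iteration on every Euclidean data set. If $\Gamma^{++}$ preserves its output, then it returns the global optimum wherever that optimum is unique. This holds for every $k$, with no assumption of continuity or of approximate optimality.
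\end{abstract}

\section{Introduction}

This note asks whether an inexact $k$-means algorithm can have its output preserved by the $\Gamma^{++}$ transformation of K{\l}opotek \cite{K}. The question bears on two of the uses proposed for the transformation.
\begin{itemize}
\item In testing, one can run an algorithm, transform a cluster that it returned, and run it again. Such a test needs no knowledge of the optimum. We show that every inexact function in the class described below fails one.
\item In axiomatics, one wants to know how much freedom an axiom leaves. We show that this one singles out the global minimum among the local ones.
\end{itemize}

Fix $k\ge2$ and let $E=\bigcup_d\R^d$. A \emph{data set} $X$ is a finite multiset in $E$ with at least $k$ distinct points. Only relative frequencies count, so we write $X$ as a family of distinct points $x_i$ with positive rational weights $w_i$ of sum $1$. Let $w(A)$ and $\mu(A)$ be the weight and the gravity center of a subset $A$. The cost of a partition $\Gamma$ is
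\[
Q(\Gamma)=\sum_{A\in\Gamma}\sum_{i\in A}w_i\|x_i-\mu(A)\|^2=T-B_\Gamma,
\qquad
B_\Gamma=\sum_{A\in\Gamma}w(A)\|\mu(A)-\mu(X)\|^2,
\]
where $T$ is the total variance. A partition into $k$ nonempty clusters, or $k$-partition, is \emph{optimal} if it minimizes $Q$ among $k$-partitions.

The \emph{cell} $V_A$ of a cluster $A\in\Gamma$ is the set of points of $E$ strictly nearer to $\mu(A)$ than to the centers of the other clusters. A partition is \emph{stable} if every data point is at least as near to its own center as to any other. An optimal partition has distinct centers, and each of its clusters lies in its cell \cite[Section 4]{GL}.

\begin{definition}[\cite{K}]
Let $P$ be a sub-multiset of one cluster of $\Gamma$, and let $0\le\lambda\le1$. The \emph{$\Gamma^{++}$ transform} replaces every $x\in P$ by $\mu(P)+\lambda(x-\mu(P))$.
\end{definition}

\begin{theorem}[\cite{K}]\label{thm:K}
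An optimal partition remains optimal after a $\Gamma^{++}$ transform.
\end{theorem}

We include the end point $\lambda=0$, which is the first case treated in the proof in \cite{K}, and call it \emph{fusing} $P$.

A \emph{clustering function} $f$ assigns to each data set a $k$-partition of its distinct points. We consider three properties.

\begin{ax}[Stability]\label{ax:st}
The partition $f(X)$ is stable and has distinct centers.
\end{ax}

\begin{ax}[Scale invariance]\label{ax:sc}
Rescaling $X$ about $\mu(X)$ by a positive factor does not change $f(X)$.
\end{ax}

\begin{ax}[$\Gamma^{++}$ consistency]\label{ax:co}
If a data set $X'$ arises from $X$ by a $\Gamma^{++}$ transform within a cluster of $f(X)$, then $f(X')$ is the same partition.
\end{ax}

Lloyd's iteration, run to convergence with $k$ nonempty clusters, has Property \ref{ax:st} however it is seeded. Note that a $\Gamma^{++}$ transform keeps \emph{every} stable partition stable, because the centers stay in place and the closed cells are convex. Thus a bad local minimum is never destroyed by transforming its own clusters. Any obstruction must come from comparing the answers of $f$ on different data sets.

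Section \ref{sec:related} reviews earlier work. Section \ref{sec:main} states and proves the result, Section \ref{sec:examples} gives examples, and Section \ref{sec:final} discusses the limits of the result.

\section{Related Work}\label{sec:related}

Kleinberg \cite{Kl} proved that scale invariance, richness and his consistency axiom are incompatible. K{\l}opotek and K{\l}opotek \cite{KK} replaced consistency by centric consistency, in which a whole cluster is contracted. They showed that this preserves local and global minima of $k$-means, and they proved Theorem \ref{thm:K} for $k=2$. These results and those of \cite{K} show that $k$-means has certain properties. We address the opposite implication.

Bosagh Zadeh and Ben-David \cite{ZB} characterized single linkage by properties of its output. Ackerman, Ben-David and Loker \cite{ABL} did so for the family of linkage-based methods.

Wright \cite{W} proposed axioms for clustering points with masses, and Ackerman et al.\ \cite{ABBL} studied how methods respond to weights. We follow them in identifying repeated points with weighted ones. Banerjee, Guo and Wang \cite{BGW} characterized the loss functions that are minimized by the mean. In our setting $f$ is not assumed to minimize anything.

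Two ideas come from economics. Property \ref{ax:co} resembles Nash's independence of irrelevant alternatives \cite{N}, since the transform leaves the chosen centers available and weakens their competitors. Passing from local monotonicity to a global convex potential, as in Lemma \ref{lem:glue}, is a technique of mechanism design; see Saks and Yu \cite{SY} and Archer and Kleinberg \cite{AK}.

\section{A Converse to the Preservation Theorem}\label{sec:main}

\begin{theorem}\label{thm:main}
\begin{enumerate}
\item[(a)] Some clustering function always returns an optimal partition and has Properties \ref{ax:st}--\ref{ax:co}.
\item[(b)] Every clustering function with Properties \ref{ax:st}--\ref{ax:co} returns the optimal partition on every data set whose optimal partition is unique.
\end{enumerate}
\end{theorem}

Call a single instance of Property \ref{ax:sc} or \ref{ax:co}, involving one pair of data sets, a \emph{test}.

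\begin{corollary}\label{cor:tests}
For each data set $X$ with a unique optimum there is a finite set of tests such that every function that has Property \ref{ax:st} and errs on $X$ fails one of them.
\end{corollary}

\begin{proof}
These functions form a product of finite sets, which is compact. Each test is failed on an open subset, and by Theorem \ref{thm:main} these subsets form a cover.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(a)]
The center sets of optimal partitions are the $k$-sets $C$ that maximize $\sum_iw_i\psi_C(x_i)$, where $\psi_C(x)=\max_{c\in C}(2\langle c,x\rangle-\|c\|^2)$. Choose the maximizer $C^*$ whose sorted list of centers is lexicographically least. Properties \ref{ax:st} and \ref{ax:sc} are clear. Since $\psi_C$ is convex, a transform cannot increase the sum for any $C$. It keeps the sum for $C^*$, because $\psi_{C^*}$ is affine on each cell. So the set of maximizers can only shrink, and it still contains $C^*$.
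\end{proof}

The rest of this section proves (b). We first add light points to the data in such a way that they cannot form a cluster. When enough of them are present, $f$ locally maximizes $b_\Gamma B_\Gamma$ for some unknown constants $b_\Gamma$. We glue these local descriptions, remove the light points, and show that the constants are equal. This settles affinely independent data, to which we finally reduce the general case.

All our operations preserve the gravity center of the data, which we take as the origin. A \emph{configuration} is defined like a data set centered at the origin, but with positive real weights. Configurations with the same index set are near each other if their weights and points are. As coordinates we use $z_i=w_i(1,x_i)$. To \emph{split off} a point $y$ of weight $\varepsilon$ from point $i$ is to subtract $\varepsilon(1,y)$ from $z_i$ and to add $y$ as a new point of that weight. Fusing the two points undoes this.

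Let $\CC(Y)$ be the set of partitions that $f$ returns on data sets arbitrarily near the configuration $Y$. Near $Y$ the function $f$ takes no other values.

\subsection{Adding light points}

Let $Z(Y)$ be the finite set of centers of the stable partitions of $Y$ into \emph{fewer} than $k$ clusters. An \emph{anchor} is a point of $Y$ outside $Z(Y)$. Since instability is an open condition, so is having an anchor.

Put $t_r=(16k)^{r-k+1}$. Points $g_0,\dots,g_{k-1}$ of $Y$ are the \emph{teeth} of a \emph{comb} if, with $v=g_{k-1}-g_0$,
\begin{equation}\label{eq:comb}
\begin{gathered}
\langle g_r-g_0,v\rangle>\tfrac12t_r\|v\|^2,\qquad
\|g_r-g_0\|^2<4t_r^2\|v\|^2,\\
w(g_r)<2w(g_s),\qquad
\langle x-g_0,v\rangle>\|v\|^2
\end{gathered}
\end{equation}
for $1\le r,s\le k-1$ and for all points $x$ of $Y$ that are not teeth. Any vertex of the convex hull of a configuration can be replaced by an arbitrarily small comb with the same weight and gravity center. It suffices to take $g_r=g_0+t_rv$, with $v$ a short inner normal of a hyperplane touching the hull only at that vertex.

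\begin{lemma}\label{lem:comb}
The tooth $g_0$ of a comb is an anchor.
\end{lemma}

\begin{proof}
Let $g_0$ be a center of a stable partition. Call $\langle x-g_0,v\rangle/\|v\|^2$ the height of $x$. All other points have positive height, so the cluster centered at $g_0$ is $\{g_0\}$. Suppose that a cluster contains $g_r$ and $g_s$ with $1\le r<s$. Then $g_s$ carries at least $1/(2k)$ of the weight of the teeth in it, so its center has height above $t_s/(4k)\ge4t_r$. That center is farther than $2\|g_r-g_0\|$ from $g_0$, contradicting stability at $g_r$. Hence the teeth lie in $k$ different clusters.
\end{proof}

Let $y_0$ be an anchor of $Y$. A \emph{trail} is a sequence of distinct points $y_1,\dots,y_L$, not in $Y$, with
\[
\|y_l-y_{l-1}\|<\operatorname{dist}(y_{l-1},Z(Y))\qquad(1\le l\le L).
\]
By finely subdividing a path that avoids $Z(Y)$, we can lead a trail through any finitely many new points outside $Z(Y)$. A small perturbation of a trail is a trail.

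An \emph{$\eta$-enlargement} of $Y$ is a configuration of old and new points. The old points and their weights differ from those of $Y$ by less than $\eta$. The $l$-th new point differs from $y_l$ by less than $\eta$, and the new weights satisfy $\varepsilon_1<\eta$ and $\varepsilon_{l+1}<\eta\varepsilon_l$.

\begin{lemma}\label{lem:trail}
For small $\eta$, every $\eta$-enlargement $Y'$ has an anchor. If $Y'$ is a data set, then each cluster of $f(Y')$ contains an old point, and the partition $\Pi$ induced on the old points belongs to $\CC(Y)$. If $y_l$ lies in the cell of $A\in\Pi$, computed at $Y$, then the $l$-th new point belongs to the cluster of $A$.
\end{lemma}

\begin{proof}
There are finitely many partitions, so it suffices to consider a sequence of enlargements with $\eta\to0$ on which one partition $\Sigma$ into at most $k$ clusters is stable. Its clusters with old points induce a stable partition $\Pi$ of $Y$, and their centers converge to those of $\Pi$.

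Suppose that some cluster has no old point. Then the centers of $\Pi$ lie in $Z(Y)$. Let $l$ be the least index of a new point in any such cluster. The weight of this point dominates its cluster, so that center converges to $y_l$. The preceding point, which is the anchor if $l=1$, lies in a cluster with old points. Stability at this point gives $\operatorname{dist}(y_{l-1},Z(Y))\le\|y_{l-1}-y_l\|$, a contradiction.

So $\Sigma$ and $\Pi$ have equally many clusters. If this number is less than $k$, the centers of $\Sigma$ approach $Z(Y)$ and stay away from the anchor. If $\Sigma$ is the value of $f$, fuse each new point with an old point of its cluster. This gives data sets converging to $Y$ on which $f=\Pi$. The last assertion follows from stability.
\end{proof}

\subsection{The local form of $f$}

Write $\CC(Y)=\{\Pi_1,\dots,\Pi_m\}$ and $B_j=B_{\Pi_j}$. Number the clusters of $\Pi_j$, and let $\mu^j_1,\dots,\mu^j_k$ be their centers. The \emph{label} $\sigma\in\{1,\dots,k\}^m$ of a data point lists the clusters containing it. Let $V_\sigma$ be the intersection of the corresponding $m$ cells. Consider two conditions:
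\begin{enumerate}
\item[(I)] the $m(k-1)$ vectors $\mu^j_a-\mu^j_1$, $a\ge2$, are linearly independent;
\item[(II)] every label is carried by a point of $Y$.
\end{enumerate}
Put $\ell^j_a(y)=2\langle\mu^j_a,y\rangle-\|\mu^j_a\|^2$. The center of $\Pi_j$ nearest to $y$ is the one with the largest $\ell^j_a(y)$. Under (I), the values $\ell^j_a(y)-\ell^j_1(y)$ can be prescribed freely. Hence all $V_\sigma$ are nonempty, and two of them whose labels differ in one coordinate share a facet.

\begin{lemma}\label{lem:local}
Let $Y$ lie in $\R^D$, have an anchor, and satisfy (I) and (II). There is a set $J\subseteq\{1,\dots,m\}$ such that, for all data sets $Y'$ in $\R^D$ near $Y$, the index of $f(Y')$ lies in $J$ and maximizes $B_j(Y')/B_j(Y)$ over $j\in J$.
\end{lemma}

\begin{proof}
Work in a neighborhood $U$ of $Y$ on which the hypotheses persist for $\Pi_1,\dots,\Pi_m$ and $\CC(\cdot)\subseteq\CC(Y)$. A tangent vector is a family of vectors $\xi_u\in\R^{1+D}$, one for each point $u$, with sum zero. A linear functional on tangent vectors is a family of affine functions $\varphi_u$ on $\R^D$, up to a common summand. The differential $dB_j$ is given by $\varphi_u=\ell^j_{\sigma_j}$, where $\sigma$ is the label of $u$. By (I), the $dB_j$ are linearly independent.

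\emph{Step 1: elementary moves.} Fix $Y_0\in U$, points $u\ne u'$ with labels $\sigma,\sigma'$, and $y\in V_\sigma\cap\R^D$ outside $Y_0$ and $Z(Y_0)$. Cells are computed at $Y_0$. Let $\xi(u,u',y)$ have component $-(1,y)$ at $u$, component $(1,y)$ at $u'$, and no others. We claim that
\begin{equation}\label{eq:move}
f(Y')=\Pi_j\ \text{ and }\ \sigma_j=\sigma'_j
\quad\Longrightarrow\quad
f\bigl(Y'+\varepsilon\xi(u,u',y')\bigr)=\Pi_j
\end{equation}
for all data sets $Y'$ near $Y_0$, all $y'$ near $y$ and all small rational $\varepsilon>0$.

Take a trail for $Y_0$ that ends at $y$ and avoids the cell boundaries. Split each trail point but the last off a point of $Y'$ whose label is that of its cell, using fixed small rational weights as in an enlargement. Split $y'$ off $u$ with weight $\varepsilon$. By Lemma \ref{lem:trail}, $f$ induces some $\Pi_{j'}$ on the old points and puts each new point with its parent. Fusing all new points back shows that $j'=j$. Fusing $y'$ with $u'$ instead of $u$ gives \eqref{eq:move}.

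Fix $i$. It follows that small steps in the following directions preserve the value $\Pi_i$:
\begin{itemize}
\item $\xi(u,u',y)$, where $\sigma,\sigma'$ are equal or differ only in one coordinate $j\ne i$;
\item $-\xi(u,u',y)$, where $\sigma,\sigma'$ differ only in coordinate $i$.
\end{itemize}
For the second kind, a value $\Pi_j\ne\Pi_i$ after the step would by \eqref{eq:move} be the value before it.

\emph{Step 2: the cone generated by these directions.} Let $(\varphi_u)$ be nonnegative on all of them. If $u,u'$ have the same label $\sigma$, then $\varphi_u=\varphi_{u'}$ on $V_\sigma$, so we may write $\varphi_\sigma$. Let $\sigma,\sigma'$ differ only in coordinate $j$, with values $a,a'$. Then $\varphi_\sigma-\varphi_{\sigma'}$ has weakly opposite signs on $V_\sigma$ and $V_{\sigma'}$, so it vanishes on their common facet. Thus
\[
\varphi_\sigma-\varphi_{\sigma'}=s\,(\ell^j_a-\ell^j_{a'}),
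\]
where $s\ge0$ if $j=i$ and $s\le0$ otherwise. Sum these identities around a triangle of labels that differ in one coordinate, and around a square of labels that differ in two. By (I), the three coefficients on the triangle are equal, as are those on opposite sides of the square. So $s=s_j$ depends only on $j$, and the functional is $\sum_js_j\,dB_j$. By duality, every tangent vector $\xi$ with
\begin{equation}\label{eq:signs}
dB_i(\xi)>0,\qquad dB_j(\xi)<0\quad(j\ne i)
\end{equation}
lies in the interior of the convex cone generated by our directions.

\emph{Step 3: paths.} Such a $\xi$ is a strictly positive combination of finitely many of the directions that together span the tangent space. So is $Y''-Y'$, with small coefficients, whenever $Y',Y''$ are data sets near $Y_0$ and the direction of $Y''-Y'$ is near that of $\xi$.

We can make the coefficients rational. The equations for the weight components are rational, so they have rational solutions arbitrarily near the given one. The error in the remaining components is absorbed by slightly changing the points $y$. This is possible because the pairs $u,u'$ of a spanning family form a connected graph. By Step 1, $f(Y')=\Pi_i$ now implies $f(Y'')=\Pi_i$.

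Consequently $f$ keeps the value $\Pi_i$ from the start to the end of any smooth path in $U$ that joins two data sets and whose tangent satisfies \eqref{eq:signs}. Indeed, by compactness we may subdivide the path finely and perturb the division points to data sets.

\emph{Step 4: comparison.} Shrink $U$ so that it is a product of intervals in smooth coordinates that include $B_1,\dots,B_m$. Let $f(Y')=\Pi_i$ and $f(Y'')=\Pi_j$, with $i\ne j$ and $Y',Y''$ sufficiently near $Y$. We claim that
\begin{equation}\label{eq:ratio}
B_i(Y')/B_j(Y')\ge B_i(Y'')/B_j(Y'').
\end{equation}
Otherwise, by Property \ref{ax:sc}, we can rescale $Y''$ by a factor near $1$ so that $B_i(Y')<B_i(Y'')$ and $B_j(Y'')<B_j(Y')$. Choose a data set in $U$ at which $B_i$ and $B_j$ lie strictly between these values, and at which every other $B_{j'}$ is smaller than at both $Y'$ and $Y''$. By Step 3, the value of $f$ there is both $\Pi_i$ and $\Pi_j$, which is absurd.

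Let $J$ index the values that $f$ takes in $\R^D$ arbitrarily near $Y$. Letting $Y''\to Y$ in \eqref{eq:ratio} proves the lemma.
\end{proof}

\subsection{Potentials}

In this subsection all configurations are affinely independent. In $\R^D$ they have coordinates $(w,K,\Theta)$. Here $K$ is the positive definite Gram matrix of the differences $x_i-x_1$, and $\Theta$ is the orthonormal frame for which the matrix of differences is $\Theta K^{1/2}$. A \emph{slice} is obtained by fixing $w$.

On a slice, each $B_\Gamma$ is a positive linear function of $K$. No two of these functions are proportional. Indeed, on matrices of rank one, which represent points on a line, $B_\Gamma$ vanishes exactly when all centers of $\Gamma$ coincide, and this condition determines $\Gamma$.

Given a positive function $G$, say that $\Gamma$ \emph{wins} at $Y$ if $G/B_\Gamma$ is constant near $Y$ on its slice.

\begin{definition}
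A \emph{potential} on an open set of configurations in $\R^D$ is a continuous function $G>0$ such that:
\begin{enumerate}
\item[(P1)] locally on each slice, $G=\max_\Gamma b_\Gamma B_\Gamma$ for some constants $b_\Gamma\ge0$, where $\Gamma$ ranges over $k$-partitions;
\item[(P2)] if $\Gamma$ wins at $Y$, then $G/B_\Gamma$ is constant on a full neighborhood of $Y$, and $f=\Gamma$ on the data sets in it.
\end{enumerate}
A configuration is \emph{regular} if, for all large $D$, some neighborhood of it has a potential.
\end{definition}

In any representation (P1), \emph{$\Gamma$ wins at $Y$ if and only if it is the only maximizer at $Y$}. The reason is that a linear function touching another from below at an interior point equals it. In particular, the points with a winner form an open dense subset of each slice. Under the hypotheses of Lemma \ref{lem:local}, the function $\max_{j\in J}B_j/B_j(Y)$ is a potential, so $Y$ is regular.

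A \emph{box} is a set $W\times\KK\times\OO$, where $W$ is an open convex set of weights, $\KK$ is an open convex set of Gram matrices, and $\OO$ is an open, connected and simply connected set of frames.

\begin{lemma}\label{lem:glue}
A box of regular configurations has a potential $G$. On the whole slice $w$,
\[
G=\max_\Gamma b_\Gamma(w)B_\Gamma,\qquad\text{where } b_\Gamma(w)=\inf G/B_\Gamma
\]
and the infimum is over the slice. The maximum may be restricted to partitions that win somewhere on the slice. Each $b_\Gamma$ is upper semicontinuous, and it is constant near $w$ if $\Gamma$ wins somewhere on the slice $w$.
\end{lemma}

\begin{proof}
Take two potentials on a small box. Where both have a winner, the winners agree by (P2). So on a dense subset of a slice their ratio takes locally finitely many values, and by continuity it is constant on the slice. By (P2) it is also locally constant in $w$. Thus local potentials are unique up to a constant factor. Since the box is simply connected, continuation along paths gives a global potential $G$.

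By (P1), on a slice $G$ is independent of $\Theta$ and locally convex in $K$, hence convex. If $G=cB_\Gamma$ on an open subset of the slice, convexity gives $G\ge cB_\Gamma$ on all of it, so $c=b_\Gamma(w)$. The formula follows by density. Finally, $b_\Gamma$ is an infimum of continuous functions of $w$, and its local constancy follows from (P2).
\end{proof}

Call a trail for $Y$ \emph{full} if it meets every nonempty $V_\sigma$, avoids all cell boundaries of the partitions in $\CC(Y)$, and is affinely independent together with $Y$. Full trails exist whenever $Y$ has an anchor, since we can perturb trail points into new dimensions. Each $\Pi\in\CC(Y)$ then extends to a partition $\Pi^+$ by assigning each new point to its cell. By Lemma \ref{lem:trail}, for small $\eta$ every $\eta$-enlargement $Y'$ satisfies $\CC(Y')\subseteq\{\Pi^+:\Pi\in\CC(Y)\}$.

\begin{lemma}\label{lem:remove}
If, for some full trail and some $\eta$, all $\eta$-enlargements of $Y$ are regular, then $Y$ is regular.
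\end{lemma}

\begin{proof}
Choose a small box of $\eta$-enlargements as follows. The set $W$ is given by the weight conditions of an $\eta'$-enlargement, with $\eta'$ small. The set $\KK\times\OO$ is a small neighborhood of the coordinates of $Y$ together with its trail. Let $G$ be given by Lemma \ref{lem:glue}. Only partitions $\Pi^+$ win in the box.

The functions $\log B_{\Pi^+}$ are Lipschitz in $w$ with a common constant $M$, because each of their clusters contains an old point. The coefficients of the winners on slice $w$ are constant near $w$. Hence $\log G(w',K)\ge\log G(w,K)-M\|w'-w\|$ for $w'$ near $w$. Since $G$ is continuous and $W$ is convex, $\log G$ is $M$-Lipschitz in $w$. So $G$ extends continuously to the boundary where the new weights vanish.

For $X$ near $Y$, let $X^+$ be $X$ with the weightless trail added, and put $\bar G(X)=G(X^+)$. Let $Y_r\to X^+$ within the box. The coefficients $b_{\Pi^+}$ at the weights of $Y_r$ are bounded. Any limit point $b$ of them satisfies $\bar G=\max_\Pi b_\Pi B_\Pi$ on the slice of $X$. This proves (P1).

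Suppose that $\Pi$ wins at $X$ for $\bar G$. It is then the only maximizer at $X$ for every such limit point. Therefore $\Pi^+$ wins at all points of the box near $X^+$. These can be taken to form a connected set, on which $G/B_{\Pi^+}$ is constant and $f=\Pi^+$. So $\bar G/B_\Pi$ is constant near $X$. Given a data set near $X$, split very light trail points off points of their $\Pi^+$-clusters. We land in that connected set, and fusing back shows that $f=\Pi$. This proves (P2).
\end{proof}

\begin{lemma}\label{lem:regular}
Every affinely independent configuration $Y$ with an anchor is regular.
\end{lemma}

\begin{proof}
We show that small enlargements $Y'$ along a full trail satisfy (I). This suffices. Small enlargements of $Y'$ along a full trail of its own then satisfy (I) and (II), so they are regular, and Lemma \ref{lem:remove} applies twice.

Suppose that $\sum_\Pi\sum_{A\in\Pi}c(\Pi,A)\mu(A^+)=0$ at $Y'$, with $\sum_Ac(\Pi,A)=0$ for each $\Pi\in\CC(Y)$. Put $h(\Pi,A)=c(\Pi,A)/w(A^+)$. By affine independence, the coefficient of each trail point in this relation vanishes. As the trail is full, this says that
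\begin{equation}\label{eq:ind}
\sum_\Pi\sum_{A\in\Pi}h(\Pi,A)\,\mathbf 1_{V_A}=0
\end{equation}
almost everywhere in $\R^D$, with the cells of each $\Pi$ computed at $Y$. It is enough to show that each $h(\Pi,\cdot)$ is constant, because then $c=0$.

Fix $\Pi_0=\{A_1,\dots,A_k\}\in\CC(Y)$. Let $H_r$ be the flat of points equidistant from $\mu(A_1),\dots,\mu(A_r)$. For $\Pi\supseteq\{A_1,\dots,A_r\}$, let $F_r(\Pi)$ be the set of points of $H_r$ strictly nearer to these centers than to the other centers of $\Pi$. We claim that for $2\le r\le k$
\begin{equation}\label{eq:flag}
\sum_{\Pi\supseteq\{A_1,\dots,A_r\}}\bigl(h(\Pi,A_1)-h(\Pi,A_2)\bigr)\mathbf 1_{F_r(\Pi)}=0
\quad\text{almost everywhere on }H_r.
\end{equation}
Barycentric coordinates show that, for disjoint $A,A'$, the vector $\mu(A)-\mu(A')$ is parallel to $\mu(A_1)-\mu(A_2)$ only if $\{A,A'\}=\{A_1,A_2\}$. So the jump of \eqref{eq:ind} across $H_2$ gives the case $r=2$.

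Next, $F_r(\Pi)$ is cut out of $H_r$ by one half-space for each further cluster $C\in\Pi$. The boundary of that half-space is $H_{r+1}$ only if $\mu(C)$ is in the affine hull of $\mu(A_1),\dots,\mu(A_{r+1})$. As $C$ is disjoint from $A_1,\dots,A_r$, this forces $C=A_{r+1}$. So the jump of \eqref{eq:flag} across $H_{r+1}$ gives the next case.

For $r=k$ we obtain $h(\Pi_0,A_1)=h(\Pi_0,A_2)$, and the numbering of the clusters was arbitrary.
\end{proof}

\subsection{Affinely independent data}

\begin{lemma}\label{lem:indep}
Theorem \ref{thm:main}(b) holds for affinely independent data sets.
\end{lemma}

\begin{proof}
Let $n>k$ be the number of points; the case $n=k$ is trivial. Consider all affinely independent configurations in $\R^D$ that consist of a comb and of points numbered $2,\dots,n$. Each condition in \eqref{eq:comb} is linear in $w$ or in $K$, and for large $D$ the space of all frames is simply connected. So these configurations form a box $W\times\KK\times\OO$. Lemmas \ref{lem:comb}, \ref{lem:regular} and \ref{lem:glue} give a potential $G$ and coefficients $b_\Sigma(w)$ on it.

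Fix $w\in W$. Let $X$ be an affinely independent configuration $x_1,\dots,x_n$ with the corresponding weights, where $x_1$ carries the weight of the comb. It is a limit of points of the slice $w$, with all teeth tending to $x_1$. We evaluate partitions at $X$ by placing all teeth at $x_1$.

Call a $k$-partition \emph{whole} if it keeps the comb together, and \emph{wasteful} if the comb is a union of two or more of its clusters. The whole partitions are the $k$-partitions of $X$. A wasteful one acts as a partition of $X$ into fewer than $k$ clusters, one of which is $\{x_1\}$.

Call $X$ \emph{generic} if no partition of any other kind is stable at $X$. Such a partition has two clusters containing teeth, at least one of which contains other points as well. Stability makes $x_1$ equidistant from their centers. For a cluster with teeth of weight $\alpha$ and a set $A\ne\emptyset$ of other points, the distance is
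\[
w(A)\|\mu(A)-x_1\|/(w(A)+\alpha)>0,
\]
and for $A=\emptyset$ it is $0$. So equidistance is either impossible or a nontrivial equation, both in the Gram matrix of $X$ and in the division of the weight of $x_1$ among the teeth. Thus generic $X$ are dense for each $w$, and each data set $X$ is generic for some rational $w$.

Say that $\Sigma$ \emph{prevails} at $X$ if it wins at points of the slice $w$ arbitrarily near $X$. Some partition always prevails. A prevailing $\Sigma$ is stable at $X$, it maximizes $b_\Sigma(w)B_\Sigma(X)$, and $b_\Sigma$ is positive and constant near $w$. If $X$ is generic, $\Sigma$ is whole or wasteful.

Let $c(w)$ be the largest $b_\Sigma(w)$ over whole and wasteful $\Sigma$, and let $c'(w)$ be the largest over whole $\Sigma$. We shall use the following consequence of connectedness.
\begin{itemize}
\item[($*$)] Let an upper semicontinuous function on $W$ be at least $a$ somewhere, and have a local minimum wherever it is at least $a$. Then it is at least $a$ everywhere.
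\end{itemize}

\emph{Step 1: $c$ is constant.} Let $\Sigma$ attain $c(w)$. Let generic configurations $X$ approach one in which the clusters that $\Sigma$ induces on $X$ are collapsed to distinct points. Then $B_\Sigma/T\to1$. A prevailing partition has coefficient at least $c(w)B_\Sigma/T$. There are finitely many partitions, so some prevailing one attains $c(w)$. Hence $c$ has a local minimum at every $w$, and ($*$) applies.

\emph{Step 2: $\sup c'=c$.} Give each of $x_2,\dots,x_k$ weight $\varepsilon$, keeping the other weights bounded below. If $c'(w)<c$, a wasteful $\Sigma$ attains $c$. On a line, place $x_1$ at $0$, the points $x_2,\dots,x_k$ at $t_1,\dots,t_{k-1}$, and all others at $2$. Center this arrangement and perturb it slightly to a generic $X$. Since $\Sigma$ separates $x_1$ from the rest, $B_\Sigma/T=1-O(\varepsilon)$. But $x_1,\dots,x_k$ themselves form a comb in $X$, so by Lemma \ref{lem:comb} no wasteful partition is stable. Thus a whole partition prevails, and $c'(w)\ge c\,(1-O(\varepsilon))$.

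\emph{Step 3: some whole $\Sigma$ has $b_\Sigma\equiv c$.} Suppose that a whole $\Sigma$ satisfies $b_\Sigma(w)=c'(w)>c\,(k-2)/(k-1)$. Collapse its clusters to $k$ points in $\R^{k-1}$ with identity covariance matrix. Then $B_\Sigma=k-1$, and every other whole partition has a smaller $B$. A wasteful partition has $B\le k-2$, since its centers span at most $k-2$ dimensions. So $\Sigma$ prevails at nearby generic $X$, and $b_\Sigma$ is constant near $w$.

By Step 2 and ($*$), $c'\equiv c$. By ($*$) again, a whole $\Sigma$ that has $b_\Sigma=c$ at one point of $W$ has $b_\Sigma\equiv c$.

\emph{Step 4: every whole $\Sigma$ has $b_\Sigma\equiv c$.} Let $\Sigma$ be whole with $b_\Sigma\equiv c$, and let the $k$-partition $\Sigma'$ of $X$ arise from it by moving one point $x_i$. Let the weight $\varepsilon$ of $x_i$ tend to $0$ along a segment in $W$, with the other weights of $X$ bounded below. Collapse the clusters of $\Sigma'$ to $k$ fixed distinct points, up to centering. Take a generic $X$ so near this arrangement that $Q(\Sigma)=O(\varepsilon)$.

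A prevailing partition has coefficient at most $c$, hence cost at most $Q(\Sigma)$. For small $\varepsilon$ it must therefore agree with $\Sigma'$ off $x_i$, and by stability it is $\Sigma'$. So $b_{\Sigma'}$ is constant on the end of the segment, and there it is at least $cB_\Sigma/T=c\,(1-O(\varepsilon))$. The constant is thus $c$, and Step 3 gives $b_{\Sigma'}\equiv c$. As $n>k$, single moves connect all $k$-partitions.

\emph{Step 5: conclusion.} Let the data set $X$ have the unique optimum $\Gamma$. Choose a rational $w$ for which $X$ is generic. By Step 4, only $\Gamma$ can prevail at $X$. By density, $G=cB_\Gamma$ on the part of the slice near $X$, so $\Gamma$ wins throughout that part. It contains a data set obtained from $X$ by replacing $x_1$ with a small comb centered at $x_1$. There $f=\Gamma$, and fusing the comb gives $f(X)=\Gamma$.
\end{proof}

\subsection{Arbitrary data}

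Since $f$ need not be continuous, we cannot pass to a limit in Lemma \ref{lem:indep}. We remove affine dependencies instead.

\begin{proof}[Proof of Theorem \ref{thm:main}(b)]
Call a data set a \emph{counterexample} if it has a unique optimum that $f$ does not return. Given one, replace a vertex of its convex hull by a small comb centered at it. As the comb shrinks, optimal centers converge to the old ones. So the new data set has a unique optimum, namely the old one with the comb kept together. If $f$ returned it, fusing the comb would give a contradiction. Hence there is a counterexample with an anchor.

Fix its number of points $n$. Among the counterexamples with $n$ points and an anchor, choose $X$ to minimize the dimension of
\[
\DD(X)=\Bigl\{h\in\R^n:\ \sum_ih_iw_i(1,x_i)=0\Bigr\}.
\]
Let $\Gamma$ be its optimum. Put $i$ and $i'$ in the same \emph{block} if $h_i=h_{i'}$ for all $h\in\DD(X)$. By Lemma \ref{lem:indep}, $\DD(X)\ne0$. A nonzero element of it is not constant, so there are at least two blocks.

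\emph{Step 1: an enlargement.} Take a trail that avoids the cell boundaries of $\Gamma$. Give each $y_l$ a parent $p(l)$ in the cluster of $\Gamma$ whose cell contains it. We arrange two further conditions.
\begin{itemize}
\item For each $k$-partition $\Pi$, each $A\in\Pi$ and $C\in\Gamma$ with $V_A\cap V_C\ne\emptyset$, and each $i\in C$, some $y_l\in V_A\cap V_C$ has parent $i$.
\item Each $y_l$ has a nonzero coordinate that vanishes on $X$ and on all other trail points.
\end{itemize}
Split the trail points off their parents to obtain a data set $Y$ that is an $\eta$-enlargement, with $\eta$ small. Let $\Pi$ be the partition of the old points induced by $f(Y)$. If $\Pi=\Gamma$, then by Lemma \ref{lem:trail} each new point is with its parent, and fusing gives $f(X)=\Gamma$. So $\Pi\ne\Gamma$.

Fuse each new point $l$ with an arbitrary old point $q(l)$ of its cluster. The result $X'$ is near $X$ and has $f(X')=\Pi$, so it is again a counterexample with an anchor. Moreover,
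\[
\sum_ih_iz'_i=\sum_ih_iz_i+\sum_l\varepsilon_l\,(h_{q(l)}-h_{p(l)})(1,y_l).
\]
By the second condition, $\DD(X')=\{h\in\DD(X):h_{q(l)}=h_{p(l)}\text{ for all }l\}$. Minimality now implies:
\begin{itemize}
\item[($\dagger$)] every old point in the cluster of $f(Y)$ containing $l$ lies in the block of $p(l)$.
\end{itemize}

\emph{Step 2: the two partitions give each block the same region.} The centers of $\Pi$ at $X$ are distinct. Otherwise $\mathbf 1_A/w(A)-\mathbf 1_{A'}/w(A')\in\DD(X)$ for two of its clusters, so $A$ and $A'$ are unions of blocks. By ($\dagger$), each of them then receives in $f(Y)$ exactly the points split off from it. So these two clusters of $f(Y)$ have equal centers, against Property \ref{ax:st}.

By Lemma \ref{lem:trail} and ($\dagger$), if the cells of $A\in\Pi$ and $C\in\Gamma$ meet, then $A\cup C$ lies in one block. All cells are nonempty, and those of each partition have dense union. So both partitions refine the blocks, and for every block $S$
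\[
R_S:=\bigcup_{A\in\Pi,\ A\subseteq S}\overline{V_A}=\bigcup_{C\in\Gamma,\ C\subseteq S}\overline{V_C}.
\]

\emph{Step 3: a common boundary.} Some $A\in\Pi\setminus\Gamma$ is a proper subset of its block $S$. Otherwise $\Gamma$ would refine $\Pi$, and both have $k$ clusters. The vector $g=\mathbf 1_A-\frac{w(A)}{w(S)}\mathbf 1_S$ satisfies $\sum_iw_ig_ih_i=0$ for all $h\in\DD(X)$. Hence $g_i=\beta+\langle u,x_i\rangle$ for some number $\beta$ and vector $u$. The mean of $g$ is positive on $A$, negative on the other clusters of $\Pi$ in $S$, and zero on clusters outside $S$.

Take $A'\in\Pi$ outside $S$ and follow the ray $y=\mu(A')+tu$, $t\ge0$. For each other cluster $A''\in\Pi$, the difference $\|y-\mu(A')\|^2-\|y-\mu(A'')\|^2$ starts negative, and its slope is twice the mean of $g$ on $A''$. So we reach a point whose only nearest centers are $\mu(A)$ and $\mu(A')$. Near that point, $R_S$ is the half-space on the side of $A$ of their bisector.

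The boundary of $R_S$ is also covered by the finitely many sets $\overline{V_C}\cap\overline{V_{C'}}$ with $C,C'\in\Gamma$, $C\subseteq S$ and $C'\cap S=\emptyset$. One of these contains an open piece of that bisector, with $V_C$ on the side of $A$. Therefore $\mu(A)-\mu(A')=\tau(\mu(C)-\mu(C'))$ for some $\tau>0$, that is,
\[
h=\frac{\mathbf 1_A}{w(A)}-\frac{\mathbf 1_{A'}}{w(A')}-\tau\frac{\mathbf 1_C}{w(C)}+\tau\frac{\mathbf 1_{C'}}{w(C')}\in\DD(X).
\]
So $h$ is constant on $S$. It is nonpositive on $S\setminus A\ne\emptyset$ and positive on $A\setminus C$, which forces $A\subseteq C$. The inclusion is proper because $A\notin\Gamma$. But then the values of $h$ on $A$ and on $C\setminus A$ differ by $1/w(A)$. This contradiction shows that no counterexample exists.
\end{proof}

\section{Examples}\label{sec:examples}

In all three examples $k=2$.

The first shows how consistency excludes a local minimum. Take the points $0,4,5,7$ with multiplicities $20,17,3,1$. The partition $\{0,4,5\},\{7\}$ is unstable at $5$, and $\{0,4\},\{5,7\}$ is unstable at $4$. So Property \ref{ax:st} leaves only $\{0\},\{4,5,7\}$. Fusing all copies of $4$ and $5$ gives the points $0,\,4.15,\,7$ with multiplicities $20,20,1$. Here the partition $\{0,4.15\},\{7\}$ is stable, yet Property \ref{ax:co} obliges $f$ to return the optimum $\{0\},\{4.15,7\}$.

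The second is a failed test. Seed Lloyd's iteration with the two extreme points. On $0,4,6,6,6,10$ it returns $\{0,4\},\{6,6,6,10\}$. Now fuse $P=\{6,6,10\}$ at $22/3$. The point $4$ changes sides, and $0$ is left alone.

The third shows that centric consistency as defined in \cite{KK}, with whole clusters and $0<\lambda\le1$, cannot replace Property \ref{ax:co}. On data sets with exactly three distinct points, join the closest pair, breaking ties lexicographically. Elsewhere use the function of Theorem \ref{thm:main}(a). The output is stable and scale-invariant. Contracting a whole cluster preserves the number of distinct points, and a contracted closest pair remains closest. So this function is centrically consistent. But on $0,2,5$ with multiplicities $10,10,1$ it joins $0$ and $2$, while the optimum joins $2$ and $5$.

\section{Final Remarks}\label{sec:final}

Among scale-invariant ways of choosing a fixed point of Lloyd's iteration, $\Gamma^{++}$ consistency leaves freedom only on data sets with tied optima. Theorem \ref{thm:main} makes no claim about those data sets.

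The proof uses the end point $\lambda=0$, and it evaluates $f$ in higher dimensions than that of the given data. We do not know whether the theorem holds with $\lambda>0$ only, within one fixed dimension, or without scale invariance. Algorithms whose output depends on random choices, on the order of the input, or on absolute rather than relative multiplicities are outside our setting.

Corollary \ref{cor:tests} gives no bound on the number or size of the tests. Explicit small test suites would be of practical value.

\end{document}
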